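\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\cmp}{\mathbin{;}}
\newcommand{\RL}{\mathsf{RL}(\one)}
\newcommand{\Fr}{\mathcal{F}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\Kl}{\mathcal{K}}
\newcommand{\Ent}{\mathsf{Ent}}
\newcommand{\tN}{\widetilde{N}}

\title{The Decidable Forms of Complement-Free Premises in a Relational Logic with the Universal Relation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We determine which forms of complement-free premises keep relational entailment decidable. Premises are inclusions between complement-free terms or, more generally, equality-free disjunctive existential rules over binary relations. A form stands for all its instances, in which each occurrence of a relational variable is replaced independently by a \emph{simple} term, built from variables, their converses and the universal relation by union and intersection. Conclusions come from a fragment in which the left argument of every composition is simple.

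A set of forms has a decidable entailment problem if and only if it is contained in one of the explicitly defined, pairwise incomparable classes $\Sh_2,\Sh_3,\ldots,\Sh_\infty$. In every other case entailment is undecidable, both over all models and over finite models. The two extreme classes are related to the G\"odel class and to guarded negation. The infinitely many classes between them arise from an exact trade-off between the length of the cycles that premises may forbid and the length of the paths that they may demand.
\end{abstract}

\section{Introduction}

The logic of binary relations $\RL$ and its dual tableau give a common setting for many non-classical logics \cite{Orl}. Properties of accessibility relations can be supplied to it as premises, because the universal relation $\one$ reduces entailment to validity. Since $\RL$ is undecidable, a decision procedure must restrict both the conclusion and the premises.

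Cantone, Nicolosi Asmundo and Or{\l}owska \cite{CNO} gave such a procedure for a fragment in which the left argument of a composition is either $\one$ or is built from variables by $\cup$ and $\cap$. It handles disjointness premises. They proposed to admit next all Boolean inclusions, then premises involving composition, and then converse and identity. This raises the question of how far the form of the premises can be relaxed.

Two different reasons for decidability are known. A premise such as $(r\cmp s)\cap t=\zero$ only forbids a configuration. Any set of such premises lies in the guarded negation fragment \cite{BCS}, as do the frontier-guarded rules of \cite{BLMS}. A premise such as $r\cmp s=\one$ makes a demand on every pair of points. Any set of these lies in the G\"odel class \cite{BGG}, in Maslov's class $\overline{\mathrm K}$ \cite{FKM}, and in the triguarded fragment \cite{KRS}. The two kinds cannot be mixed freely, since query entailment is undecidable for two-variable logic \cite{Ros}. Inclusions between compositions are another old source of undecidability \cite{SS}. To our knowledge, the boundary between these results has not been located.

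In this paper we locate it for all forms of disjunctive existential rules over binary relations. As in the classical decision problem, we classify forms and not individual axioms: each occurrence of a variable in a form may be replaced by any term built from variables, their converses and $\one$ by $\cup$ and $\cap$. Conclusions range over the fragment of \cite{CNO}, extended to allow these terms as left arguments. We show that the maximal decidable sets of forms are the members of an infinite sequence $\Sh_2,\Sh_3,\ldots,\Sh_\infty$, and that every decidable set lies in one of them (Theorem~\ref{thm:main}).

For inclusions $S\subseteq T$ between complement-free terms, the criterion can be read off the graphs of the terms (Corollary~\ref{cor:incl}). Entailment is decidable exactly when
\begin{itemize}
\item no form whose right side connects the two end points has, on its left side, a path of length at least two between them, and
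\item $k\le\ell+1$, where $k$ is the greatest length of a cycle on a left side and $\ell$ is the least distance between the end points on a right side.
\end{itemize}
For example, the forms $(r\cmp s)\cap t\subseteq\zero$ and $\one\subseteq r\cmp s$ are decidable together. Adding the form $(r\cmp s)\cap(t\cmp u)\subseteq\zero$ makes entailment undecidable. It becomes decidable again if $\one\subseteq r\cmp s$ is then replaced by $\one\subseteq r\cmp s\cmp t$.

The decision procedure is a reduction to the guarded negation fragment. Its correctness proof adds witnesses freely, in the manner of Tits's construction of generalized polygons \cite{Tits}, and controls short cycles by a covering. It uses the familiar device of labelling points by the small queries they satisfy (cf.\ \cite{CSS}). The undecidability proof recovers the natural numbers by induction inside an arbitrary model, an idea that goes back at least to Goldfarb \cite{Gol}.

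Section~\ref{sec:logic} recalls the logic, and Sect.~\ref{sec:notions} defines the classes $\Sh_k$. Section~\ref{sec:dec} gives the decision procedure and proves it correct. Section~\ref{sec:undec} proves undecidability. Section~\ref{sec:class} derives the classification, and Sect.~\ref{sec:concl} lists open problems.

\section{The Relational Logic $\RL$ and its Entailment Problem}\label{sec:logic}

\emph{Terms} are built from relational variables and $\one$ by union $\cup$, intersection $\cap$, composition $\cmp$, complement $-$, and converse ${}^{\smile}$. We write $\zero$ for $-\one$. A \emph{model} has a nonempty universe $U$ and assigns a binary relation on $U$ to each variable. The constant $\one$ denotes $U\times U$, and the operators have their usual meaning. We also regard relational variables as binary predicates, and models as first-order structures.

A term is \emph{simple} if it is built from variables, converses of variables and $\one$ by $\cup$ and $\cap$. For a simple term $B$, the formula $B(u,v)$ is a positive Boolean combination of atoms $r(u,v)$, $r(v,u)$ and $\top$.

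Let $\Fr$ be the least set of terms that contains the variables and $\one$, is closed under $-$, $\cup$ and $\cap$, and contains $B\cmp S$ whenever $B$ is simple and $S\in\Fr$. It includes the fragment of \cite{CNO}. A set $\Sigma$ of sentences \emph{entails} a term $R$ if $R$ denotes $U\times U$ in every model of $\Sigma$. \emph{Finite entailment} refers to finite models only.

We use two known results. The \emph{guarded negation fragment} consists of the formulae built from atoms by $\wedge$, $\vee$, $\exists$, negation of formulae with at most one free variable, and $\alpha\wedge\neg\varphi$, where $\alpha$ is an atom containing all free variables of $\varphi$. Its satisfiability problem is decidable \cite{BCS}. Second, among deterministic two-counter machines started with empty counters, those that halt in an accepting state cannot be recursively separated from those that halt in a rejecting state. This follows from the same fact for Turing machines by Minsky's simulation \cite{Min}.

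\section{Rules, Shapes, and Safety}\label{sec:notions}

\subsubsection{Rules and shapes.}
A \emph{rule} is a sentence
\[
\forall\bar x\,(\beta\rightarrow\exists\bar z_1\eta_1\vee\dots\vee\exists\bar z_m\eta_m),
\]
where the \emph{body} $\beta$ and the \emph{disjuncts} $\eta_i$ of the \emph{head} are conjunctions of unary and binary atoms, without equality. The body may be empty, $m$ may be $0$, and a universal variable need not occur in the body. A rule is \emph{frontier-guarded} if its head contains at most one universal variable, or exactly two which occur together in a body atom.

The \emph{graph} of a conjunction is the simple undirected graph that joins distinct variables occurring in a common atom. A \emph{body cycle} is a cycle in the graph of the body. Paths and cycles do not repeat vertices, whereas walks may.

A \emph{shape} is a rule with no empty disjunct in which every atom is binary and has two distinct variables. This is our formal notion of a form of premise. An \emph{instance} of a shape is obtained by replacing each occurrence of an atom $r(u,v)$, independently, by $B(u,v)$ for a simple term $B$.

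For a set $\Phi$ of shapes, $\Ent(\Phi)$ is the following problem: given a finite set $\Sigma$ of instances of shapes in $\Phi$ and a term $R\in\Fr$, does $\Sigma$ entail $R$? Inputs are assumed to be of this kind, so $\Phi$ need not be recursive.

\subsubsection{Pieces and links.}
Partition the atoms of a disjunct as finely as possible so that atoms sharing an existential variable stay together. The parts are its \emph{pieces}. In particular, an atom without existential variables is a piece. A rule is \emph{elementary} if each disjunct is a single piece. Keeping one piece of each disjunct of a rule gives a \emph{selection} of that rule. By distributivity, a rule is equivalent to the conjunction of its selections.

Distinct universal variables $u,v$ of an elementary rule are \emph{linked} if they occur in a common piece. In that case $d(u,v)$ is the least length of a path from $u$ to $v$, in the graph of a piece, whose inner vertices are all existential.

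\begin{definition}\label{def:safe}
Let $\rho$ be an elementary rule and let $2\le k<\infty$. The multigraph $\Gamma_k(\rho)$ has the universal variables of $\rho$ as vertices, and has
\begin{itemize}
\item a \emph{body edge} of weight $1$ for each edge of the graph of the body;
\item a \emph{link}, without weight, for each linked pair;
\item a \emph{virtual edge} of weight $k-d(u,v)$ for each linked pair with $d(u,v)\le k$.
\end{itemize}
A cycle of $\Gamma_k(\rho)$, possibly consisting of two parallel edges, is \emph{critical} if it contains a link and a run of consecutive weighted edges of total weight at least $2$.

A rule is \emph{$k$-safe} if none of its selections has a critical cycle. It is \emph{$\infty$-safe} if none of its selections has a linked pair.
\end{definition}

Virtual edges have the following meaning. If cycles of length $k$ can be forbidden, then a witness path of length $d$ can detect a path of length $k-d$ between its ends, although the body does not mention that path.

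\begin{definition}
For $2\le k\le\infty$, the class $\Sh_k$ consists of the $k$-safe shapes with no body cycle longer than $k$. The class $\Kl_k$ consists of the rules that have no body cycle longer than $k$ and are either $k$-safe or frontier-guarded.
\end{definition}

The class $\Kl_2$ contains all rules with two universal variables, which are the rules of the G\"odel class. The class $\Kl_\infty$ contains all frontier-guarded rules. Every $\Kl_k$ contains reflexivity, symmetry, density, and all inclusions between simple terms without $\one$.

\begin{lemma}\label{lem:inst}
Every instance of a shape in $\Sh_k$ is effectively equivalent to a finite subset of $\Kl_k$.
\end{lemma}
\begin{proof}
The instance is equivalent to the conjunction of the corresponding instances of the selections, so we may assume that the shape is elementary. Put the body and each disjunct of the instance into disjunctive normal form. This yields finitely many rules. The graphs of their bodies and pieces are subgraphs of those of the shape. Hence no body cycle, link or weighted edge is added, and no weight increases. \qed
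\end{proof}

An elementary rule $\rho$ is a \emph{block rule} if $\Gamma_k(\rho)$ has a link, is connected, and has no cut vertex.

\begin{lemma}\label{lem:block}
In a $k$-safe block rule all weights are at most $1$, and distinct pairs joined by edges of weight $1$ are disjoint.
\end{lemma}
\begin{proof}
An edge of weight at least $2$ is virtual, and forms a critical cycle with its parallel link. For the second claim, delete the edges of weight $0$. Each is parallel to a link, so connectivity is unaffected.

Suppose that $ab$ and $bc$ have weight $1$, with $a\ne c$. By $2$-connectivity, some cycle $Z$ contains $ab$ and a link. By safety, the other edge of $Z$ at $a$ is a link. Let $Q$ be a shortest path from $c$ to $Z$ that avoids $b$, and let $y$ be its end.

If $y\ne a$ or $Q$ contains a link, follow $ab$, $bc$ and $Q$, and return to $a$ along $Z$ without passing through $b$. This is a critical cycle. Otherwise, replacing $ab$ in $Z$ by $Q$ and $bc$ gives a critical cycle. \qed
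\end{proof}

\section{The Classes $\Kl_k$ and their Decision Procedure}\label{sec:dec}

Let $\Sigma$ be a finite subset of $\Kl_k$. We decide whether it is satisfiable. A finite subset of $\Kl_\infty$ lies in $\Kl_k$ for all large $k$, so we assume that $k$ is finite. We also assume that every rule has a universal variable.

\subsection{The Decision Procedure}

\subsubsection{Step 1: normalization.}
We compute a set $\Sigma_g$ of frontier-guarded rules and a set $\Sigma_b$ of block rules. Put the frontier-guarded rules of $\Sigma$ into $\Sigma_g$. Process each selection $\rho$ of the remaining rules as follows, where the unary predicates $A_i$ are always fresh.
\begin{itemize}
\item[(a)] Suppose that $\rho$ has no link. Let $x_i$ be the universal variable of $\eta_i$, or any universal variable if $\eta_i$ has none. Put the rules $\forall x_i(A_i(x_i)\vee\exists\bar z_i\eta_i)$ and $\forall\bar x(\beta\wedge\bigwedge_iA_i(x_i)\to\bot)$ into $\Sigma_g$.
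\item[(b)] Suppose that $\rho$ has a link but is not a block rule. The universal variables of a piece form a clique in $\Gamma_k(\rho)$. So $\rho$ can be written as $\forall\bar x(C_1\vee C_2)$, where $C_1,C_2$ are matrices of rules with fewer universal variables, sharing at most one. Choose a universal variable $x_i$ of $C_i$, taking the shared one if it exists. Put the closure of $A_1(x_1)\wedge A_2(x_2)\to\bot$ into $\Sigma_g$, and process the closures of $C_1\vee A_1(x_1)$ and $C_2\vee A_2(x_2)$.
\item[(c)] Suppose that $\rho$ is a block rule. Put it into $\Sigma_b$. For each weighted edge $uv$, process the rule obtained by identifying $u$ and $v$.
\end{itemize}

\subsubsection{Step 2: weakening the block rules.}
Let $n$ bound the number of variables in a rule of $\Sigma_g\cup\Sigma_b$. A \emph{query} is an existentially quantified conjunction of atoms with at most $n$ quantified variables. The \emph{profile} of a tuple of length one or two in a structure is the set of queries true of it. Up to renaming there are finitely many such queries. For a set $p$ of them, $p(\bar x)$ denotes the conjunction of its members and of the negations of the others.

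A \emph{layout} of a block rule partitions the universal variables into \emph{cells} $\bar x_1,\dots,\bar x_s$ of size one or two, and assigns a set $p_j$ of queries to each cell. We require that each body atom lies within a cell $\bar x_j$ and belongs to $p_j$. For a cell of size two, we also require that $p_j$ contains an atom with both variables.

Let $\Sigma^\flat$ consist of $\Sigma_g$ and, for each layout of each rule in $\Sigma_b$, the sentence
\begin{equation}\label{eq:weak}
\bigwedge_j\exists\bar x_j\,p_j(\bar x_j)\;\rightarrow\;
\exists\bar x\Big(\bigwedge_jp_j(\bar x_j)\wedge\bigvee_i\exists\bar z_i\eta_i\Big).
\end{equation}

\subsubsection{Step 3: the test.}
All sentences of $\Sigma^\flat$ can be written in the guarded negation fragment. Answer that $\Sigma$ is satisfiable if and only if $\Sigma^\flat$ is.

\subsection{Termination of the Procedure}

An assignment to the universal variables of a block rule is \emph{proper} if it gives distinct values to the ends of each weighted edge.

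\begin{lemma}\label{lem:norm}
Step 1 terminates. No rule that it produces has a body cycle longer than $k$, and the rules of $\Sigma_b$ are $k$-safe. Moreover:
\begin{itemize}
\item[(i)] every model of $\Sigma$ expands to a model of $\Sigma_g\cup\Sigma_b$;
\item[(ii)] a model of $\Sigma_g$ that satisfies the rules of $\Sigma_b$ under all proper assignments is a model of $\Sigma$.
\end{itemize}
\end{lemma}
\begin{proof}
Each recursive call has fewer universal variables. Case (b) only passes to subgraphs. In case (c), a critical cycle of the new rule comes from a cycle of $\Gamma_k(\rho)$ or from a path between $u$ and $v$. Closing such a path with the weighted edge $uv$ breaks no run. So the new rule is $k$-safe. A new body cycle comes from a body path of length at least $3$ between $u$ and $v$. By safety, $u$ and $v$ are then not linked. Hence $uv$ is a body edge, and $\rho$ had a longer body cycle.

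For (i), let $A_i$ in case (a) be the complement of $\exists\bar z_i\eta_i$. In case (b), let it be the set of values of $x_i$ at which $C_i$ can be falsified. The rules processed in case (c) follow from $\rho$.

Claim (ii) follows by induction along the recursion. In cases (a) and (b) the new rules imply $\rho$. In case (c), every improper assignment is covered by a rule in which two variables have been identified. \qed
\end{proof}

There are finitely many layouts, so the whole procedure terminates.

\subsection{Correctness of the Procedure}

A block rule implies its sentences (\ref{eq:weak}), because any choice of tuples realizing the $p_j$ satisfies the body. By Lemma~\ref{lem:norm}(i), if $\Sigma$ is satisfiable then so is $\Sigma^\flat$.

For the converse, fix a countable model $M$ of $\Sigma^\flat$. Since equality is absent, we may replace each element by countably many indistinguishable twins. The values of any assignment in $M$ can then be made pairwise distinct without affecting equality-free formulae.

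Two elements of a structure are \emph{adjacent}, and form an \emph{edge}, if they are distinct and occur together in a true atom. A \emph{port} is an element or an ordered pair of adjacent elements. A structure is \emph{$M$-like} if each of its ports has the profile of a port of $M$.

\begin{lemma}\label{lem:glue}
Let $A$ and $A'$ be structures whose common elements form a port $\bar a$ with the same profile in both. Then every port of $A$ or $A'$ keeps its profile in $A\cup A'$.
\end{lemma}
\begin{proof}
Consider a match in $A\cup A'$ of a query at a port of $A$. The variables sent outside $A$, with the atoms containing them, yield a query true of $\bar a$ in $A'$. It is true of $\bar a$ in $A$ as well, so these variables can be reassigned within $A$. The other atoms already hold in $A$. The case of $A'$ is symmetric. \qed
\end{proof}

A surjective homomorphism $\pi:\tN\to N$ is a \emph{$k$-cover} if:
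\begin{itemize}
\item[(C1)] it maps the neighbours of each element bijectively onto the neighbours of its image, and each port satisfies the same atoms as its image;
\item[(C2)] ports with the same image have the same profile, called the \emph{label} of the image;
\item[(C3)] every lift of a closed walk of length at most $k$ is closed.
\end{itemize}
By (C1), a walk lifts uniquely once its starting point has been lifted.

\begin{lemma}\label{lem:cover}
If $\pi:\tN\to N$ is a $k$-cover and $\tN$ is $M$-like, then $N\models\Sigma_g$.
\end{lemma}
\begin{proof}
A frontier-guarded rule says that every profile of a port containing a certain query contains one of certain other queries. Hence $\tN\models\Sigma_g$.

Given a match of a body in $N$, lift it along a spanning forest of the graph of the body. Each remaining edge closes a body cycle, which has length at most $k$. After omitting stationary steps, its image is a closed walk to which (C3) applies. So the lift is a match in $\tN$. The head holds there, and $\pi$ maps its witnesses to $N$. \qed
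\end{proof}

\begin{lemma}\label{lem:ext}
Let $\pi:\tN\to N$ be a $k$-cover, with $\tN$ countable and $M$-like. Let $g$ be a proper assignment in $N$ satisfying the body of $\rho\in\Sigma_b$. Then $\pi$ extends to a $k$-cover $\pi':\tN'\to N'$ such that $\tN'$ is countable and $M$-like, the ports of $\tN$ keep their profiles, and $g$ satisfies the head of $\rho$ in $N'$.
\end{lemma}
\begin{proof}
\emph{The layout.} Make $\{u,v\}$ a cell if $u,v$ are joined by an edge of weight $1$ and $g(u),g(v)$ are adjacent. These cells are disjoint by Lemma~\ref{lem:block}. The other universal variables form singleton cells. Let $p_j$ be the label of $g(\bar x_j)$. As $g$ is proper, the ends of each body edge form a cell, so this is a layout. Each $p_j$ is realized in $M$. By (\ref{eq:weak}), some injective assignment $h$ in $M$ satisfies all the $p_j$ and a disjunct $\eta$.

For linked variables $u,v$ in different cells we have
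\begin{equation}\label{eq:dist}
d(u,v)\ge k-1\qquad\text{and}\qquad d(u,v)+\mathrm{dist}_N(g(u),g(v))>k .
\end{equation}
The first inequality is Lemma~\ref{lem:block}. If $d(u,v)\le k$, then $g(u)\ne g(v)$, since $g$ is proper. If $d(u,v)=k-1$, these values are also non-adjacent, by the choice of cells. This gives the second inequality.

\emph{The witness structure.} Form a graph on the universal variables and the existential variables of $\eta$. Its edges are those of $\eta$ and the cells of size two. To each vertex and each edge attach a fresh copy of $M$, identifying the vertex or edge with its image under $h$. Call the result $G$.

Every port of $G$ lies in one of these copies. The map $h$, together with the identity on each copy, is a homomorphism $G\to M$. So each port has the same profile in $G$ as in its copy. Thus $G$ is $M$-like, satisfies $\eta$, and gives $\bar x_j$ the profile $p_j$.

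Call the elements of $G$ outside the cells \emph{new}. A walk between variables $u,v$ of different cells, with only new inner elements, exists only if $u,v$ are linked, and has length at least $d(u,v)$. Indeed, each visit to an attached copy can be shortened to at most one edge.

Let $N'$ be the union of $N$ and $G$, with each universal variable $u$ identified with $g(u)$. The edges of $G$ that are not cells remain distinct from each other and from the edges of $N$. To see this, note that by (\ref{eq:dist}) no new element has two neighbours $u,v$ with $g(u)=g(v)$. Also, an edge between two cells occurs only if $\eta$ is a single atom and $k=2$. Its ends then have distinct, non-adjacent values in $N$.

\emph{The cover.} Start with $\tN$. For each $j$ and each lift of $g(\bar x_j)$, attach a fresh copy of $G$ by identifying its cell $\bar x_j$ with that lift. To every other cell $\bar x_i$ of such a copy, attach a fresh copy of $\tN$ along some lift of $g(\bar x_i)$. Repeat in the new copies of $\tN$, for all pairs of an index and a lift not yet used.

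After $\omega$ rounds we obtain a tree-like union $\tN'$. In it, each copy of $G$ meets one copy of $\tN$ at each cell. Each copy of $\tN$ carries exactly one copy of $G$ for each $j$ and each lift of $g(\bar x_j)$. Let $\pi'$ be the natural map to $N'$.

A match of a query uses finitely many copies. By Lemma~\ref{lem:glue}, all ports therefore keep their profiles. So $\tN'$ is $M$-like and (C2) holds. If $\tilde a$ lies in a copy of $\tN$ and $\pi'(\tilde a)=g(u)$, then exactly one attached copy of $G$ has its variable $u$ at $\tilde a$. Together with the distinctness of edges noted above, this gives (C1).

For $k=2$, (C3) follows from (C1). Let $k\ge3$, and consider a closed walk of length at most $k$ in $N'$. If all its elements are new, each lift stays in one copy of $G$ and is closed. Otherwise the walk consists of edges of $N$ and of excursions through new elements.

Suppose that an excursion joins variables $u,v$ of different cells. It has length at least $d(u,v)\ge k-1$. The rest of the walk then has length at most $1$ and lies in $N$, which contradicts (\ref{eq:dist}). So every excursion returns to the cell it left. It can be replaced by a walk of length at most $1$ in that cell, without changing the end points of its lifts. The result is a closed walk of length at most $k$ in $N$, whose lifts are closed. \qed
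\end{proof}

\begin{theorem}\label{thm:dec}
For $2\le k\le\infty$, it is decidable whether a finite set $\Sigma\subseteq\Kl_k$ is satisfiable, and whether it entails a given term $R\in\Fr$.
\end{theorem}
\begin{proof}
Suppose that $\Sigma^\flat$ is satisfiable, and start with the identity map on $M$. Apply Lemma~\ref{lem:ext} repeatedly, so that each proper assignment satisfying the body of a rule of $\Sigma_b$ at some stage is eventually treated. Walks and matches are finite, so the union of the chain is a $k$-cover $\tN\to N$ with $\tN$ $M$-like. By Lemmas~\ref{lem:cover} and~\ref{lem:norm}(ii), $N\models\Sigma$. Hence the procedure is correct.

We reduce non-entailment to satisfiability. Take a constant $c$. For each term $S$ used in forming $R$ as a member of $\Fr$, take unary predicates $A_S$ and $\bar A_S$ for the set $\{z: S(z,c)\}$ and its complement. Their inductive definitions, and the sentence $\exists z\,\bar A_R(z)$, can be written as frontier-guarded rules without body cycles, using atoms $r(z,c)$. For example, $B\cmp S$ requires
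\begin{align*}
A_{B;S}(z)&\to\exists w\,(B(z,w)\wedge A_S(w)),\\
\bar A_{B;S}(z)\wedge B(z,w)\wedge A_S(w)&\to\bot .
\end{align*}
Add these rules to $\Sigma$.

It remains to remove $c$. By giving $c$ a twin, we may assume that it is not the only element and is never needed as an existential witness. Try all truth values for the atoms containing only $c$. Substitute $c$ for each subset of the universal variables of each rule, and treat $r(z,c)$ and $r(c,z)$ as unary atoms. The resulting rules describe exactly the requirements on the elements other than $c$. The substitution preserves frontier-guardedness and only deletes vertices from body graphs and from the graphs $\Gamma_k$. So the resulting rules lie in $\Kl_k$. \qed
\end{proof}

\section{Undecidability in the Presence of a Critical Cycle}\label{sec:undec}

Throughout this section, $k$ is finite and $\Phi$ is a set of shapes such that
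\begin{itemize}
\item some shape in $\Phi$ is not $k$-safe, and
\item either $k=2$ or some shape in $\Phi$ has a body cycle of length $k$.
\end{itemize}
Fix a selection $\rho$ of a shape in $\Phi$ and a critical cycle of $\Gamma_k(\rho)$. Each instance of $\rho$ is equivalent to an instance of that shape, with $\one$ in the discarded pieces.

\subsubsection{Basic sentences.}
A sentence is \emph{basic} if it has one of the forms
\[
\exists x\,\gamma(x),\qquad
\forall x(\gamma(x)\to\exists y(\varepsilon\wedge\delta(y))),\qquad
\forall x\forall y(\gamma(x)\wedge\varepsilon\to\delta(y)).
\]
Here $\gamma,\delta$ are Boolean combinations of unary atoms, and $\varepsilon$ is a nonempty conjunction of atoms $r(x,y)$ and $r(y,x)$. Represent each unary predicate by a fresh relational variable whose second argument is held fixed. The three forms are then negated, respectively, by the terms
\[
-(\one\cmp\gamma),\qquad
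\one\cmp(\gamma\cap-(\varepsilon\cmp\delta)),\qquad
\one\cmp(\gamma\cap(\varepsilon\cmp-\delta)).
\]
So a set of instances is satisfiable together with finitely many basic sentences if and only if it does not entail the union of the corresponding terms. This union lies in $\Fr$, and the same holds over finite models.

A basic sentence can make a variable $e$ empty. We can also forbid closed walks bearing any given sequence of $k$ atoms. For $k=2$ this is a basic sentence. For $k\ge3$, put these atoms on a body cycle of length $k$, put $\one$ on the rest of the body, and put $e$ throughout the head.

\subsection{Defining a Counter}

A counter uses a unary predicate $Z$ and binary predicates $P,V,W$. In a \emph{standard} interpretation each element $a$ has a value $|a|$ in an initial segment of $\mathbb N$, and all values in that segment occur. The atoms $Z(a)$, $P(a,b)$, $V(a,b)$ and $W(a,b)$ mean, respectively,
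\[
|a|=0,\qquad |a|=|b|+1,\qquad |a|>|b|,\qquad |a|\ge|b| .
\]
We impose the universal closures of the following formulae, which are basic:
\begin{equation}\label{eq:basic}
\begin{array}{ll}
\neg Z(x)\to\exists y\,P(x,y), \qquad & \exists y\,(W(x,y)\wedge W(y,x)),\\[2pt]
Z(x)\wedge W(x,y)\to Z(y), \qquad & Z(x)\wedge V(x,y)\to\bot .
\end{array}
\end{equation}
A \emph{weak chain} is a directed walk of $W$-atoms. A \emph{strict chain} is a $V$-atom followed by a possibly empty weak chain.

In the critical cycle, replace each edge of weight $w$ by a path of $w$ \emph{steps}, contracting the edge if $w=0$. We obtain a cycle $v_0,\dots,v_{m-1},v_m=v_0$ of steps and links. Number it so that $v_0v_1$ and $v_1v_2$ are steps and $v_{m-1}v_0$ is a link.

We define two universally quantified clauses $C_V$ and $C_W$. Each places an atom on every step, and says that if all these atoms hold, then some link $v_jv_{j+1}$ is realized by a chain from $v_j$ to $v_{j+1}$. The length of the chain is the value of $d$ on that link. The first two steps bear the following atoms, and $v_2$ receives a mark:
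\[
\begin{array}{lll}
C_V:\quad & V(v_1,v_0),\ P(v_1,v_2), \quad & v_2\text{ is \emph{low}};\\[2pt]
C_W:\quad & P(v_1,v_0),\ W(v_2,v_1), \quad & v_2\text{ is \emph{high}}.
\end{array}
\]
For $j=2,\dots,m-1$ we continue as follows.
\begin{itemize}
\item A step $v_jv_{j+1}$ bears $P(v_j,v_{j+1})$ if $v_j$ is high, and $W(v_{j+1},v_j)$ if $v_j$ is low. In both cases $v_{j+1}$ is low.
\item A link other than the last asks for a strict chain, and $v_{j+1}$ has the mark of $v_j$.
\item The last link asks for a strict chain if $v_{m-1}$ is high, and for a weak chain if it is low.
\end{itemize}

\begin{lemma}\label{lem:standard}
Every standard interpretation satisfies (\ref{eq:basic}), $C_V$ and $C_W$.
\end{lemma}
\begin{proof}
This is clear for (\ref{eq:basic}). Suppose that all step atoms of one of the clauses hold and that no link is realized. For $2\le j<m$, let $t_j$ be $|v_j|$ if $v_j$ is high and $|v_j|+1$ if it is low. The three cases above give $t_2\le\dots\le t_{m-1}\le|v_0|$. In both clauses, the first two steps give $|v_0|<|v_1|\le t_2$, a contradiction. \qed
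\end{proof}

In an arbitrary structure, the \emph{height} $\mathrm{ht}(a)$ is the least length of a directed $P$-walk from $a$ to an element of $Z$. It is $\infty$ if there is no such walk.

\begin{lemma}\label{lem:height}
In a model of (\ref{eq:basic}), $C_V$ and $C_W$, let $c$ have finite height. Then $V(c,a)$ implies $\mathrm{ht}(a)<\mathrm{ht}(c)$, and $W(c,a)$ implies $\mathrm{ht}(a)\le\mathrm{ht}(c)$.
\end{lemma}
\begin{proof}
We use induction on $\mathrm{ht}(c)$. Height $0$ is covered by (\ref{eq:basic}). Let $\mathrm{ht}(c)=n+1$, and choose $q$ of height $n$ with $P(c,q)$.

For either clause, assign values to $v_2,\dots,v_{m-1}$ as follows. High vertices get $c$. A vertex reached by a step from a low vertex with value $b$ gets some $b'$ with $W(b,b')$ and $W(b',b)$. All other low vertices get $q$. By the inductive hypothesis, all low vertices have height at most $n$. All step atoms among these vertices hold.

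Suppose $V(c,a)$, and apply $C_V$ with $v_1=c$ and $v_0=a$. This clause has no high vertices. A link other than the last would need a strict chain from an element of height at most $n$ to $q$, which the inductive hypothesis excludes. So the last link is realized, and $\mathrm{ht}(a)\le n$. Consequently, every strict chain from $c$ ends at height at most $n$.

Suppose $W(c,a)$. If $Z(a)$, we are done. Otherwise choose $p$ with $P(a,p)$, and apply $C_W$ with $v_1=a$ and $v_0=p$. A link other than the last would need either a strict chain from $c$ to $c$ or a chain of the kind excluded above. So the last link is realized. Hence $\mathrm{ht}(p)\le n$ and $\mathrm{ht}(a)\le n+1$. \qed
\end{proof}

\subsection{Expressing the Clauses by Instances}

An \emph{inflation} of a structure $D$ is obtained by pulling back all its predicates along a surjection $\nu:D'\to D$. It satisfies the same equality-free sentences as $D$.

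\begin{lemma}\label{lem:sim}
For $C\in\{C_V,C_W\}$ there is a finite set $\Delta$ of basic sentences and instances of shapes in $\Phi$, using fresh auxiliary predicates, such that:
\begin{itemize}
\item[(i)] $\Delta$ implies $C$;
\item[(ii)] every finite structure $D$ in which the counter is standard has a finite inflation that expands to a model of $\Delta$.
\end{itemize}
\end{lemma}
\begin{proof}
Call the links and virtual edges of the critical cycle \emph{options}. For an option $o$ from $u$ to $v$, choose a piece containing a path of length $d(u,v)$ between them with existential inner vertices. We speak of the piece and the path of $o$.

If $o$ is a link, let $\varphi_o(u,v)$ assert the chain that $C$ asks for. If $o$ is virtual, of weight $w$, let $\varphi_o(u,v)$ say that no walk from $u$ to $v$ bears the $w$ atoms that $C$ places on $o$. For $w=0$ this means $u\ne v$. Let $\beta_C$ be the conjunction of the atoms that $C$ places on body edges. Then $C$ is equivalent to $\forall\bar x(\beta_C\to\bigvee_o\varphi_o)$.

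Take a fresh binary predicate $r_{o,\alpha}$ for each option $o$ and each atom $\alpha$ of its piece, and a fresh unary predicate $X_o$ for each option. If $o$ is a link and $\alpha$ lies on its path, let $\chi_{o,\alpha}$ be $V$, $W$ or a converse of these, as the chain requires at $\alpha$. Otherwise let $\chi_{o,\alpha}=\one$. The set $\Delta$ consists of:
\begin{enumerate}
\item the instance of $\rho$ with body $\beta_C$ in which each head atom $\alpha$ is replaced by $\bigcup_o(r_{o,\alpha}\cap\chi_{o,\alpha})$, the union being over the options of its piece, or by $e$ if there are none;
\item basic sentences saying that $e$ is empty, that the $X_o$ are pairwise disjoint, and that $r_{o,\alpha}$ implies $X_o$ at each argument where $\alpha$ has an existential variable;
\item for each virtual option $o$, a sentence forbidding a walk of atoms $r_{o,\alpha}$ along the path of $o$ whose ends violate $\varphi_o$.
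\end{enumerate}
A sentence of the third kind forbids a closed walk of length $d(u,v)+w=k$, so it is available.

(i) If $\beta_C$ holds, some piece is matched. For each of its atoms choose an option that makes it true. The piece is connected through its existential variables, so by the second item all these options coincide. If the common option $o$ is a link, the terms $\chi_{o,\alpha}$ give $\varphi_o$. If it is virtual, the third item does.

(ii) Add to $D$ an element $(o,f,z)$ for each option $o$, each assignment $f$ of the universal variables in $D$ that satisfies $\varphi_o$, and each existential variable $z$ of the piece of $o$. Let $\nu$ be the identity on $D$, and let $\nu(o,f,z)=f(v)$, where $o$ runs from $u$ to $v$. Inflate along $\nu$, and let $X_o$ consist of the elements $(o,f,z)$.

For given $o$ and $f$, say that $(o,f,z)$ \emph{represents} $z$, and that every element of $\nu^{-1}(f(x))$ represents the universal variable $x$. Let $r_{o,\alpha}$ hold of the pairs that represent the arguments of $\alpha$ for $o$ and some common $f$ satisfying $\varphi_o$. With $e$ empty, the second item holds.

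Suppose that an assignment satisfies $\beta_C$. By Lemma~\ref{lem:standard}, its image $f$ under $\nu$ satisfies some $\varphi_o$. The elements $(o,f,z)$ then witness the piece of $o$. In particular, if $o$ is a link, the first atom of its chain compares $f(u)$ with $f(v)$, and the others compare $f(v)$ with itself. So the first item holds.

Finally, consecutive atoms of a walk along the path of $o$ share an element $(o,f,z)$, so they all use the same $f$. The ends of the walk are therefore mapped to $f(u)$ and $f(v)$, which satisfy $\varphi_o$. For virtual $o$, a violation of $\varphi_o$ at these ends would be mapped by $\nu$ to a violation in $D$. So the third item holds. \qed
\end{proof}

\begin{theorem}\label{thm:undec}
Under the two assumptions of this section, $\Ent(\Phi)$ and its finite entailment version are undecidable.
\end{theorem}
\begin{proof}
Given a deterministic two-counter machine, take two counters. For each, impose (\ref{eq:basic}) and the sets $\Delta$ for $C_V$ and $C_W$. Take a unary predicate $Q_s$ for each state $s$. Add basic sentences saying that some element satisfies $Q_{\mathrm{start}}$, $Z_1$ and $Z_2$, and that none satisfies $Q_{\mathrm{reject}}$. For a transition from $s$ to $s'$ under zero tests $\gamma$, add
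\[
\forall x\big(Q_s(x)\wedge\gamma(x)\to\exists y(\varepsilon_1\wedge\varepsilon_2\wedge Q_{s'}(y))\big),
\]
where
\[
\varepsilon_i=\begin{cases}
P_i(y,x)\wedge V_i(y,x)&\text{if counter $i$ is incremented,}\\
P_i(x,y)\wedge V_i(x,y)&\text{if it is decremented,}\\
W_i(x,y)\wedge W_i(y,x)&\text{if it is unchanged.}
\end{cases}
\]

In any structure, $P(a,b)$ implies $\mathrm{ht}(a)\le\mathrm{ht}(b)+1$. With Lemmas~\ref{lem:height} and~\ref{lem:sim}(i), this shows that in every model of our sentences, $\varepsilon_i$ changes a finite height by exactly the prescribed amount. By induction, each configuration $(s,n_1,n_2)$ of the run is represented by an element of $Q_s$ with heights $n_1$ and $n_2$. So there is no model if the machine rejects.

If it accepts, let $t$ bound its counters. Interpret the counters on $\{0,\dots,t\}^2$ by the two coordinates, and let $Q_s$ hold of the pairs reached in state $s$. Apply Lemma~\ref{lem:sim}(ii) four times. Each inflation keeps the counters standard and preserves the sentences already satisfied. This gives a finite model.

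A decision procedure for either problem would therefore separate accepting from rejecting machines. \qed
\end{proof}

\section{The Classification}\label{sec:class}

\begin{theorem}\label{thm:main}
Let $\Phi$ be any set of shapes. If $\Phi\subseteq\Sh_k$ for some $k\in\{2,3,\dots,\infty\}$, then $\Ent(\Phi)$ is decidable. Otherwise $\Ent(\Phi)$ and its finite entailment version are both undecidable. No class $\Sh_k$ is contained in another.
\end{theorem}
\begin{proof}
The first claim follows from Lemma~\ref{lem:inst} and Theorem~\ref{thm:dec}.

Suppose that $\Phi$ lies in no $\Sh_k$. If its body cycles have bounded length, let $k$ be the greatest length, or $2$ if there are none. Some shape is not $k$-safe, and Theorem~\ref{thm:undec} applies. Suppose instead that the lengths are unbounded. Since $\Phi\not\subseteq\Sh_\infty$, some selection has a linked pair $u,v$. Choose a body cycle of length $k\ge d(u,v)+2$. The link and the virtual edge between $u$ and $v$ form a critical cycle, and Theorem~\ref{thm:undec} applies again.

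The shape that forbids a cycle of length $j\ge3$ lies in $\Sh_k$ exactly when $j\le k$. The shape that demands a path of length $\ell$ between any two points lies in $\Sh_k$ exactly when $k\le\ell+1$. These shapes separate the classes in both directions. \qed
\end{proof}

We now return to relational terms. An \emph{inclusion form} is an expression $S\subseteq T$, where $S$ is complement-free and $T$ is complement-free or $\zero$. Its instances replace the occurrences of variables, independently, by simple terms. A complement-free term without variables denotes $\one$. After simplifying and discarding trivial forms, we may thus assume that every argument of a union contains a variable, and that $T$ contains one unless it is $\zero$.

Distribute unions to write $S=\bigcup_iS_i$ and $T=\bigcup_jT_j$ with union-free $S_i,T_j$, taking the empty union for $\zero$. The first-order translation of each of these terms is an existentially quantified conjunction of atoms. Its graph has end points $x,y$, one further vertex for each composition, and an edge for each pair of vertices joined by a relational variable. The form is \emph{linking} if $x$ and $y$ are connected in the graph of some $T_j$.

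\begin{corollary}\label{cor:incl}
Let $\Psi$ be a set of inclusion forms, simplified as above. Let $k$ be the supremum of the lengths of cycles in the graphs of the $S_i$, or $2$ if there are none. Let $\ell$ be the least distance from $x$ to $y$ in the graphs of the $T_j$, or $\infty$ if no form is linking. Entailment of terms of $\Fr$ from finitely many instances of $\Psi$ is decidable if and only if
\begin{itemize}
\item[(a)] in a linking form, no $S_i$ has a path of length at least $2$ from $x$ to $y$, and
\item[(b)] $k\le\ell+1$.
\end{itemize}
\end{corollary}
\begin{proof}
Let $\Phi_1$ consist of the shapes expressing $S_i\subseteq T$. Let $\Phi_2$ consist of those expressing $S_i\subseteq T_j$, or $S_i\subseteq\zero$ if $T=\zero$.

Each instance of $\Psi$ is equivalent to a set of instances of $\Phi_1$. Conversely, if $e$ is empty, an instance of $\Phi_2$ is equivalent to an instance of $\Psi$ that has $e$ at all occurrences outside $S_i$ and $T_j$. Emptiness of $e$ is enforced by joining $\one\cmp(e\cmp\one)$ to the conclusion. So $\Ent(\Phi_2)$ reduces to our problem, which reduces to $\Ent(\Phi_1)$.

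In both sets of shapes, only $x$ and $y$ can be linked. A critical cycle therefore consists of their link together with either a body path of length at least $2$ or a virtual edge of weight at least $2$. Hence each of $\Phi_1,\Phi_2$ lies in $\Sh_n$ exactly when (a) holds and $k\le n\le\ell+1$. Apply Theorem~\ref{thm:main}. \qed
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

We have classified all sets of shapes of equality-free rules over binary relations, when $\one$, union, intersection and converse may be substituted for their atoms and conclusions range over $\Fr$. There are infinitely many maximal decidable sets, one for each bound on the length of body cycles and one for no bound.

For the programme of \cite{CNO}, the class $\Kl_2$ accommodates all Boolean premises together with symmetry, reflexivity, and all inclusions of a simple term in a complement-free term. The forms of transitivity and of $r\cmp r\cmp r\subseteq r$ violate condition (a) of Corollary~\ref{cor:incl}. A decision procedure for these two premises must therefore exploit the repetition of the variable. This can be done for one transitive relation, even in full two-variable logic \cite{Mic}.

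Several questions remain. Our procedure is a reduction, and we have not turned it into a terminating dual tableau or determined its optimal complexity. The models it builds are infinite, and we do not know whether entailment and finite entailment coincide for $\Kl_k$ when $3\le k<\infty$. The classification also leaves out premises with the identity relation on the right side, and instances in which converse or $\one$ may not be substituted.

\end{document}
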